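# Minimax Limits of UQ-Guided Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter optimization (HPO) guided by uncertainty quantification (UQ) uses the uncertainty of early loss estimates to decide how many of $n$ candidates to keep. This paper determines how much such guidance can achieve in the worst case. We assume only that the estimate after $t$ epochs misses the converged loss by more than $\epsilon$ with probability at most a nonincreasing *profile* $p(t)$. Errors may be arbitrarily dependent, and a run fails if its regret exceeds $2\epsilon$. We prove three characterizations, each tight up to absolute constants in the budget and the failure probability.

1. One formula gives the minimax budget for arbitrary candidate-specific profiles.
2. When the candidates share a profile, a pause-and-resume method that knows neither $p$ nor $\epsilon$ is optimal.
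3. With a shared profile, among methods that train survivors in lockstep and never resume a discarded candidate, a fixed schedule tuned to $p$ is optimal.

For $p(t)\propto 1/t$ and small failure probability, the methods in (3) need $\Theta(\log n)$ times more budget than the method in (2). This separation uses errors that are dependent across candidates. For Gaussian errors with any common nonincreasing variance, we also determine the minimax expected regret, up to constants in the budget and the regret.

## 1 Introduction

An HPO method for iterative learners must judge candidates before their training converges. Successive Halving (SH) [6] keeps the better half of the candidates after each round. Liu, Zhang, Guan and Shen [12] point out that this often removes the eventual winner. Their UQ-guided variant, SH+, turns uncertainty estimates into a *confidence curve* and uses it to choose the number of survivors. They report large empirical gains.

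Their analysis uses an unusual model. The estimate of candidate $i$ at epoch $t$ equals its converged loss plus an error with law $\mathcal N(0,f(t)^2)$, and Chebyshev's inequality turns this into a tail bound for each epoch. The model gives no deterministic envelope and does not say that successive epochs provide independent samples. An early error may persist, and a shared validation set may mislead many candidates together.

This paper asks what the best method can do with such per-epoch guarantees. Suppose that an error larger than $\epsilon$ at epoch $t$ has probability at most $p(t)$, where $p$ is nonincreasing and common to all candidates. Up to constants in the budget and the probability, the minimax probability of regret above $2\epsilon$ at budget $ns$ is

$$\min\{1,\ p(s)+p(2s)+\dots+p(ns)\}.$$

A method that only compares losses attains this for every $p$ and $\epsilon$ at once (Theorem 2). When profiles differ between candidates, knowing them can save a factor of order $n$, and Theorem 1 gives the optimal budget.

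We then solve the common-profile problem for the class of lockstep elimination methods, which contains SH and SH+ (Theorem 3). In this class, choosing the number of survivors from the data gains only constant factors over the best fixed schedule. The class as a whole can lose a factor $\Theta(\log n)$ in budget against methods that resume paused candidates. Finally, Theorem 4 treats the Gaussian model itself and shows that the expected-regret bound stated in [12] cannot hold for large $n$.

## 2 Background and Related Work

**Independent Samples.** With independent sub-Gaussian samples, an $\epsilon$-good arm can be found with failure probability $\delta$ at cost $\Theta(n\epsilon^{-2}\log(1/\delta))$, and this is optimal [4, 13]. Zhao et al. [15] obtain the optimal order of simple regret with a modified SH. The logarithmic loss of Carpentier and Locatelli [2] concerns adaptation to unknown gaps and affects every method. Ours separates two classes of methods.

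**Learning Curves.** The non-stochastic analyses of SH and Hyperband [6, 8] assume a deterministic error envelope. Liu et al. [12] and Hennig et al. [5] use probabilistic accuracy guarantees and derive sufficient budgets. We know of no earlier minimax characterization under per-epoch tail bounds alone.

**Greedy Methods.** The closest algorithm to ours is the explore-first greedy procedure of Li, Fan and Hong [10]. They assume independent normal samples, and their good-selection guarantee assumes a bounded number of good alternatives. Their later work treats heavy-tailed samples [11]. Our Lemma 1 combines their view of the best candidate as a boundary with the recommendation of a random past play, due to Bubeck, Munos and Stoltz [1]. Pausing and resuming also appear in [7, 14]. Y. Li et al. [9] separate a greedy hybrid from SH by a logarithmic factor for a different, posterior-based objective. Our separation covers every lockstep elimination rule.

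**Dependent Risks.** Truncated sums of tail probabilities, like those below, are standard in bounding sums of dependent variables with given marginals [3].

## 3 Minimax Analysis of UQ-Guided Hyperparameter Optimization

This section sets up the model, defines three complexity measures, describes the methods, and states the results.

### 3.1 Uncertainty as a Per-Epoch Guarantee

An *instance* consists of converged losses $\nu_1,\dots,\nu_n$, with $n\ge2$, and the law of a random array $(\ell_{i,t})_{i\in[n],\,t\ge1}$ of estimates. Training candidate $i$ for one epoch reveals the next entry of row $i$.

A method with budget $B$ reads at most $B$ entries on every array and returns a candidate $\hat\imath$. It may use an independent random seed and any statistic of what it has read, including fitted curves and variance estimates. Its *regret* is $\nu_{\hat\imath}-\min_i\nu_i$.

**Definition 1** (Calibration). Fix $\epsilon>0$. A *profile* is a nonincreasing function $p:\{0,1,\dots\}\to[0,1]$ with $p(0)=1$. An instance is *calibrated* to profiles $p_1,\dots,p_n$ if

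$$\Pr(|\ell_{i,t}-\nu_i|>\epsilon)\le p_i(t)\qquad\text{for all } i\in[n],\ t\ge1.$$

A method *fails* if its regret exceeds $2\epsilon$. This is the natural threshold, because two candidates $2\epsilon$ apart can show identical estimates without any error above $\epsilon$.

Let $F(B)$ be the infimum, over methods with budget $B$, of the worst failure probability on calibrated instances. These methods may know $\epsilon$ and the profiles.

**Definition 2** (Elimination method). An *elimination method* chooses nested sets $S_1\supseteq S_2\supseteq\cdots$ and reads $\ell_{i,t}$ exactly for $i\in S_t$. Each $S_t$ may depend on the seed and on all entries read at earlier epochs. The method may return any candidate, even a discarded one.

SH and SH+ are elimination methods, whatever discarding rule they use. Let $F_{\rm el}(B)$ be the analogue of $F(B)$ for this class.

### 3.2 Complexity Measures

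For $\delta\in(0,1]$ and an integer $B\ge1$, define

$$H(\delta,B)=\sum_{i=1}^n\sum_{t=0}^{B-1}\min\Big\{1,\frac{p_i(t)}{\delta}\Big\},\qquad \mathcal B(\delta)=\min\{B\ge1: H(\delta,B)\le B\},\tag{3.1}$$

with $\min\emptyset=\infty$.

For a common profile $p$ and an integer $s\ge1$, define

$$\Lambda(s)=\sum_{j=1}^n p(js).\tag{3.2}$$

Put $K=\lfloor\log_2n\rfloor$. A *schedule* is a list of integers $t_0,\dots,t_K\ge0$, where $t_k$ is the epoch used to cut the pool to $2^k$ candidates. Define

$$\Gamma(B)=\min\Big\{1,\ \min_{\sum_k2^kt_k\le B}\ \sum_{k=0}^K\frac{n}{2^k}\,p(t_k)\Big\}.\tag{3.3}$$

Grouping the terms of (3.2) dyadically gives

$$\Lambda(s)\le\sum_{k=0}^K\frac n{2^k}\,p(2^{K-k}s)\le4\Lambda(s).\tag{3.4}$$

Thus $\Lambda$ corresponds to bounding $\max_k2^kt_k$, while $\Gamma$ bounds $\sum_k2^kt_k$. In effect, a method that can resume has the whole budget available at every scale. An elimination method must divide it among the scales.

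### 3.3 Selection Schemes

#### 3.3.1 Leader Sampling

Give each candidate a sequence of scores $y_{i,1},y_{i,2},\dots$ and a pointer to the first one. For $M$ steps, select a candidate whose current score is smallest and advance its pointer. The last advance is unnecessary and is skipped. Return the candidate selected at a uniformly random step.

**Oblivious version.** Given an integer $s\ge1$ and $\eta\in(0,1]$, take $y_{i,j}=\ell_{i,js}$ and $M=\lceil\eta n\rceil$. The cost is $(n+M-1)s\le(1+\eta)ns$.

**Guided version.** Given $\delta\in(0,1)$ with $\mathcal B(\delta)<\infty$, the first *checkpoint* of candidate $i$ is $s_i=\min\{t:p_i(t)\le\delta\}$. The checkpoint after $c$ is the first $t>c$ with $p_i(t)\le p_i(c)/2$, if there is one. Let $y_{i,j}$ be the estimate at the last checkpoint not exceeding $s_i+j-1$, and take $M=\mathcal B(\delta)$.

#### 3.3.2 Best-Cutoff Halving

Fix a schedule with all $t_k\ge1$. For $k=K,K-1,\dots,0$:

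1. Train the remaining candidates until they have at least $t_k$ epochs.
2. Keep the $2^k$ candidates with the smallest $\ell_{i,t_k}$.
3. Record the largest of their estimates as the *cutoff* $\theta_k$.

Return a uniformly random candidate among those kept in a round with the smallest cutoff. This is an elimination method, and it costs at most $2\sum_k2^kt_k$.

### 3.4 Theoretical Analysis

All proofs are in Appendix A. The first theorem allows each candidate its own profile.

**Theorem 1.** *Let $p_1,\dots,p_n$ be any profiles and let $\delta\in(0,1)$.*

*(a) If $\mathcal B(\delta)<\infty$, guided leader sampling uses at most $2\mathcal B(\delta)$ epochs and fails with probability at most $4\delta$ on every calibrated instance.*

*(b) Every method with integer budget $1\le B<\mathcal B(\delta)/16$ fails with probability at least $\delta/64$ on some calibrated instance with independent rows.*

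With a common profile, no knowledge of the uncertainty is needed.

**Theorem 2.** *Let all candidates have profile $p$. Let $s\ge1$ be an integer and let $\eta\in(0,1]$.*

*(a) Oblivious leader sampling uses at most $(1+\eta)ns$ epochs and fails with probability at most $(1+1/\eta)\Lambda(s)$ on every calibrated instance.*

*(b) Every method with budget at most $(1-\eta)(n-1)s$ fails with probability at least $\frac{\eta}{32}\min\{1,\Lambda(s)\}$ on some calibrated instance with independent rows.*

The ratio of the two budgets is close to one for small $\eta$ and large $n$. The failure probability in (a) is at most $64/\eta^2$ times the bound in (b).

**Theorem 3.** *Let all candidates have profile $p$. For every $B\ge1$,*

$$F_{\rm el}(2B)\le2\,\Gamma(B)\qquad\text{and}\qquad F_{\rm el}(B)\ge\frac{\Gamma(9B)}{1024}.$$

*When $\Gamma(B)<1$, best-cutoff halving with a minimizing schedule attains the upper bound. Moreover, $F_{\rm el}(10(K+1)B)\le512\,F(B)$ for all $B\ge n$.*

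So elimination costs at most a factor $O(\log n)$ in budget, up to a constant in the failure probability. Section 4.1 shows that this loss occurs.

The last theorem returns to the Gaussian model of [12].

**Theorem 4.** *Suppose that $\ell_{i,t}-\nu_i\sim\mathcal N(0,f(t)^2)$ for all $i,t$, where $f$ is positive and nonincreasing. For an integer $s\ge1$, put*

$$\rho(s)=\max_{1\le j\le n}f(js)\sqrt{1+\ln j}.$$

*(a) Under any dependence, oblivious leader sampling with $\eta=1$ uses at most $2ns$ epochs and has expected regret at most $5\rho(s)$.*

*(b) Every method with budget at most $ns/4$, even one that knows $f$, has expected regret at least $\rho(s)/15$ on some such instance whose rows are independent Gaussian processes.*

## 4 Examples

### 4.1 Polynomial Profiles

Let $p(t)=\min\{1,(q/t)^a\}$ with $q\ge1$ and $a>0$. Chebyshev's inequality gives a profile of this form when $f(t)\propto t^{-a/2}$. Table 1 follows from Theorems 2 and 3, as calculated in Appendix A.5.

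*Table 1: Order of the smallest budget that achieves worst-case failure probability $\delta\le2^{-11}$. Constants depend only on $a$.*

| Profile | All methods | Elimination methods |
|---|---|---|
| $a>1$ | $nq\,\delta^{-1/a}$ | $nq\,\delta^{-1/a}$ |
| $a=1$ | $nq\,(\log n)/\delta$ | $nq\,(\log n)^2/\delta$ |
| $a<1$ | $q\,(n/\delta)^{1/a}$ | $q\,(n/\delta)^{1/a}$ |

The middle row is the profile obtained from the familiar rate $f(t)\propto t^{-1/2}$. There, a method with no uncertainty information beats every UQ-guided elimination method by a factor of order $\log n$.

### 4.2 A Case Where UQ Helps

Suppose one candidate has $p_i(t)=\mathbf 1\{t\le n\}$, and all others have profile zero for $t\ge1$. Then $\mathcal B(\delta)=2n$, so a method that knows the profiles needs $O(n)$ epochs.

A method that is not told which candidate is uncertain must handle every instance in the proof of Lemma 2(b) with $u=n$. It needs $\Omega(n^2)$ epochs to fail with probability at most $1/4$. Knowing *which* candidates are uncertain can therefore save a factor of order $n$.

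### 4.3 The Expected-Regret Bound for SH+

For $m$ rounds of budget $R=B/m$, Theorem 4 of [12] states the expected-regret bound $2\sqrt{2/\pi}\,m f(R)$. With that paper's example $f(t)=1/t$, this is less than $1.6\,m^2/B$.

Take $B$ divisible by $n$ and $m$, and apply our Theorem 4(b) with $s=4B/n$. Every method has expected regret at least $n/(60B)$ on some instance of the model. Hence no method satisfies the stated bound when $n>96m^2$. This includes $m=\lceil\log_2n\rceil$ for large $n$.

## 5 Conclusion

Under per-epoch tail bounds with arbitrary dependence, we have determined the worst-case value of uncertainty information, up to constants in the budget and the failure probability. It can be large when candidates differ in their uncertainty. With a common profile, a method that resumes paused candidates does not need it, and an elimination method needs it only to choose a schedule in advance.

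These results have limits. They concern the worst case, so they do not contradict the benchmark gains in [12]. Theorems 1–3 constrain errors at one tolerance, and their hard instances need not be Gaussian or satisfy a variance bound. The lower bound in Theorem 3 uses dependence across candidates, and we do not characterize elimination with independent rows. We also treat pausing as free.

## References

[1] S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in multi-armed bandits problems. *ALT*, 2009.

[2] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

[3] P. Embrechts and G. Puccetti. Bounds for functions of dependent risks. *Finance and Stochastics*, 10, 2006.

[4] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

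[5] L. Hennig, J. Brandt, L. Fehring, B. Hammer, M. Lindauer, and M. Wever. Provably reduced sample cost in prior-guided hyperparameter optimization. arXiv:2606.04866, 2026.

[6] K. Jamieson and A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*, 2016.

[7] R. Kleinberg, K. Leyton-Brown, and B. Lucier. Efficiency through procrastination: Approximately optimal algorithm configuration with runtime guarantees. *IJCAI*, 2017.

[8] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, and A. Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR*, 18, 2018.

[9] Y. Li, K.-S. Jun, K. Balagopalan, T. Nguyen, Y. Zhao, A. Zaidi, and H. Nassif. Halve-Then-Greedy: Adaptive sampling for posterior success with near-optimal instance dependence. arXiv:2610.20997, 2026.

[10] Z. Li, W. Fan, and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951, 2023.

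[11] Z. Li, W. Fan, and L. J. Hong. UCB for large-scale pure exploration: Beyond sub-Gaussianity. arXiv:2511.22273, 2025.

[12] J. Liu, F. Zhang, J. Guan, and X. Shen. UQ-guided hyperparameter optimization for iterative learners. *NeurIPS*, 2024.

[13] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

[14] K. Swersky, J. Snoek, and R. P. Adams. Freeze-thaw Bayesian optimization. arXiv:1406.3896, 2014.

[15] Y. Zhao, C. J. Stephens, C. Szepesvári, and K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. *ICML*, 2023.

## A Proofs

Write $*$ for a best candidate. Call an estimate or score of candidate $i$ *wrong* if it differs from $\nu_i$ by more than $\epsilon$.

Several lower bounds draw the instance at random. Every instance that can be drawn is calibrated, so a lower bound on the average failure probability holds for at least one of them. In the constructions for Theorems 1–3, entries beyond the budget horizon are set to $\nu_i$, so all curves converge.

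We begin with three lemmas.

**Lemma 1.** *Leader sampling fails with probability at most*

$$\Pr(y_{*,j}\text{ is wrong for some }j\le M)+\frac1M\sum_{i=1}^n\sum_{j=1}^M\Pr(y_{i,j}\text{ is wrong}).$$

*Proof.* At every selection, all pointers are at most $M$. Suppose none of $y_{*,1},\dots,y_{*,M}$ is wrong. Then every selected score is at most $\nu_*+\epsilon$. So whenever the selected candidate has regret above $2\epsilon$, its score is wrong.

The $M$ selected pairs $(i,j)$ are distinct. Given such an array, the failure probability is therefore at most $1/M$ times the number of wrong scores with $j\le M$. Take expectations. ∎

**Lemma 2.** *For each method with integer budget $B$, each of the following failure probabilities is reached or exceeded on some calibrated instance with independent rows:*

*(a) $p_i(B)/2$, for any $i$;*

*(b) $p(u)\Big(1-\dfrac{1+B/(u+1)}{n}\Big)$, for a common profile $p$ and any integer $u\ge0$.*

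*Proof.* (a) Give all other candidates loss $0$ and exact estimates. Let $\nu_i=\pm3\epsilon$ with a uniform sign. With probability $p_i(B)$, row $i$ shows $0$ through epoch $B$, and otherwise it is exact. In the first case the output is independent of the sign, and each possible output fails for one sign.

(b) Choose the best candidate uniformly. Give it loss $0$, and give the others loss $3\epsilon$. All estimates are exact, except that with probability $p(u)$ the best shows $3\epsilon$ through epoch $u$.

Condition on that event and on the seed. On the array whose entries all equal $3\epsilon$, the method trains at most $B/(u+1)$ candidates past epoch $u$ and returns one candidate. If the best is none of these, the actual run is identical and fails. ∎

The next lemma uses *decoys*. These are acceptable candidates whose curves imitate bad ones. They are never wrong, so they can use up the method's budget without violating calibration.

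**Lemma 3.** *Let $\delta\in(0,1]$ and suppose $H(\delta,B)\ge8B$. Every method with budget at most $B$ fails with probability at least $\delta/4$ on some calibrated instance with independent rows.*

*Proof.* Let $T_i\in\{1,\dots,B\}$ satisfy $\Pr(T_i>t)=\min\{1,p_i(t)/\delta\}$ for $0\le t<B$. Put $h_i=\mathbb ET_i$, so that $\sum_ih_i=H:=H(\delta,B)$.

Say that a row *switches at $u$* if it shows $0$ for $t<u$ and $2\epsilon$ for $u\le t\le B$. There are three types of candidate.

- The **best** has loss $-\epsilon$ and shows $0$ through epoch $B$.
- A **decoy** has loss $\epsilon$ and switches at $T_i$.
- A **bad** candidate has loss $3\epsilon$. It switches at $T_i$ with probability $\delta$, and at $1$ otherwise.

Rows are drawn independently. Only a bad row can be wrong, and it is wrong at epoch $t$ with probability $\delta\Pr(T_i>t)\le p_i(t)$. So every assignment of types is calibrated.

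Make $i$ the best with probability $h_i/H$. Make every other candidate a decoy or bad by an independent fair coin.

*The best is returned with probability at most $1/2$.* Extend the method so that, after choosing its output, it trains that candidate through epoch $B$. The extended method reads at most $2B$ entries.

Form a reference array in which all $n$ rows come from the decoy/bad mixture. Its switching times $U_i$ are independent, and $\mathbb EU_i\ge h_i/2$. Let $A_i$ be the event that the method returns $i$ when row $i$ is replaced by the best's row. This event depends only on the seed and the other rows, so it is independent of $U_i$.

On $A_i$, the run on the modified array reads all $B$ entries of row $i$. It agrees with the reference run up to and including the request for entry $(i,U_i)$. So the reference run reads at least $U_i$ entries of row $i$. Summing over $i$,

$$2B\ge\sum_i\mathbb E[U_i\mathbf 1_{A_i}]\ge\frac12\sum_ih_i\Pr(A_i).$$

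The best is therefore returned with probability $\sum_i(h_i/H)\Pr(A_i)\le4B/H\le1/2$.

*Any other output may be bad.* For every $u$,

$$\Pr(U_i=u\mid\text{bad})\ge\delta\Pr(U_i=u\mid\text{decoy}).$$

Condition on the seed, the whole array and the identity of the best. This determines the output. By Bayes' rule, each candidate other than the best is bad with conditional probability at least $\delta/(1+\delta)\ge\delta/2$. A bad output has regret $4\epsilon$, so the method fails with probability at least $\delta/4$. ∎

### A.1 Proof of Theorem 1

(a) Put $B=\mathcal B(\delta)$. The terms of (3.1) with $t<s_i$ equal one, so $\sum_i\min\{s_i,B\}\le B$. Since $n\ge2$ and every $s_i\ge1$, each $s_i$ is less than $B$, and $\sum_is_i\le B$. Each advance costs at most one epoch, so the total cost is at most $2B$.

The values of $p_*$ at successive checkpoints start at or below $\delta$ and at least halve each time. The first term in Lemma 1 is thus at most $2\delta$.

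If $c$ is the last checkpoint not exceeding $t\ge s_i$, then $p_i(c)\le2p_i(t)$. Hence

$$\Pr(y_{i,j}\text{ is wrong})\le2p_i(s_i+j-1)\le2\min\{\delta,p_i(j-1)\}.$$

The second term in Lemma 1 is at most $2\delta H(\delta,B)/B\le2\delta$.

(b) Put $\delta'=\delta/16$. If some $p_i(B)\ge\delta'$, Lemma 2(a) finishes the proof.

Otherwise, monotonicity gives $H(\delta',B)\ge B\sum_ip_i(B)/\delta'$. Since $16B<\mathcal B(\delta)$,

$$16B<H(\delta,16B)\le H(\delta',B)+15B\sum_i\frac{p_i(B)}{16\delta'}\le2H(\delta',B).$$

Lemma 3 gives failure probability at least $\delta'/4=\delta/64$. ∎

### A.2 Proof of Theorem 2

(a) We have $\eta n\le M\le n$. Lemma 1 bounds the failure probability by

$$\Big(1+\frac nM\Big)\sum_{j\le M}p(js)\le\Big(1+\frac1\eta\Big)\Lambda(s).$$

(b) Write $\Lambda=\Lambda(s)$. If $\Lambda\le8p(s)$, Lemma 2(b) with $u=s$ gives failure probability at least

$$p(s)\,\frac{\eta(n-1)}n\ge\frac{\eta\Lambda}{16}.$$

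Otherwise put $\delta=\min\{1,\Lambda/8\}$, which is positive and at least $p(s)$. Splitting $\{0,\dots,ns-1\}$ into $n$ blocks of length $s$ gives

$$H(\delta,ns)\ge ns\sum_{j=1}^n\frac{p(js)}\delta\ge8ns.$$

Lemma 3 with horizon $ns$ gives failure probability at least $\delta/4\ge\min\{1,\Lambda\}/32$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** We may assume $\Gamma(B)<1$. A minimizing schedule then has all $t_k\ge1$, because $p(0)=1$.

Suppose none of the estimates $\ell_{*,t_k}$ is wrong. If $*$ is discarded in round $k$, then $\theta_k\le\nu_*+\epsilon$. If it is never discarded, then $\theta_0\le\nu_*+\epsilon$. In both cases the smallest cutoff is at most $\nu_*+\epsilon$. A failing output must then have a wrong estimate in the chosen round.

Let $Z_k$ be the number of wrong entries among $\ell_{1,t_k},\dots,\ell_{n,t_k}$. The failure probability is at most

$$\sum_kp(t_k)+\mathbb E\sum_k\frac{Z_k}{2^k}\le2\sum_k\frac n{2^k}\,p(t_k)=2\Gamma(B).$$

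**Lower bound.** Fix an elimination method with budget $B$ and worst-case failure probability $\phi$. We read a schedule off its behavior on constant curves, and then make it fail at each scale of that schedule.

*Step 1: the largest scales.* For $k>K-5$, set $t_k=u:=\lfloor4B/n\rfloor$. These indices satisfy $\sum2^kt_k\le8B$. Their contribution to the objective in (3.3) is

$$\Sigma_2:=\sum_{k>K-5}\frac n{2^k}\,p(u)\le64\,p(u).$$

Lemma 2(b) gives $\phi\ge p(u)(1-1/n-1/4)\ge p(u)/4$. Thus

$$\Sigma_2\le256\,\phi.\tag{A.1}$$

If $K<5$, the proof is complete. Assume $K\ge5$ from now on.

*Step 2: the remaining schedule.* Fix any $D>0$. For a list $x=(x_1,\dots,x_L)$ of distinct candidates, define $v(x)\in\mathbb R^n$ by

$$v_{x_r}(x)=-(L-r+1)D,\qquad v_i(x)=0\ \text{ for } i\text{ outside the list}.$$

Prepending candidates to a list does not change the values of its existing members.

Put $Q=2^{K-2}$. A *reference list* has length uniform on $\{Q+1,\dots,2Q\}$ and is uniform among lists of that length. Run the method on the constant curves $v(x)$ of a reference list, and let $\tau_r$ be the number of epochs given to $x_r$. For $0\le k\le K-5$, define

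$$m_k=2^{k+2},\qquad I_k=\{m_k+1,\dots,2m_k\},\qquad b_k=\mathbb E\sum_{r\in I_k}\tau_r,\qquad t_k=\Big\lfloor\frac{4b_k}{m_k}\Big\rfloor.$$

The sets $I_k$ are disjoint subsets of $[Q]$, so $\sum_{k\le K-5}2^kt_k\le\sum_kb_k\le B$. Together with Step 1, the full schedule is feasible for $\Gamma(9B)$. Markov's inequality gives

$$\mathbb E\,\#\{r\in I_k:\tau_r>t_k\}\le\frac{b_k}{t_k+1}\le\frac{m_k}4.\tag{A.2}$$

*Step 3: choosing scales.* Put $a_k=n2^{-k}p(t_k)$ and $\Sigma_1=\sum_{k\le K-5}a_k$.

Group the indices $k\le K-5$ with $p(t_k)>0$ by the dyadic interval $(2^{-d-1},2^{-d}]$ that contains $p(t_k)$. Let $J$ contain the smallest index of each group, and put $A=\sum_{k\in J}a_k$. Within a group, $p(t_k)$ varies by at most a factor two and $2^{-k}$ decreases geometrically. Hence $\Sigma_1\le4A$.

For every $t\ge1$,

$$\sum_{k\in J:\ t_k\ge t}p(t_k)\le3p(t).\tag{A.3}$$

Indeed, the largest term is at most $p(t)$. The other terms lie in distinct lower dyadic intervals, so they sum to at most twice the largest.

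Set $w_k=a_k/\max\{48,A\}$ for $k\in J$. These weights sum to $\min\{1,A/48\}$.

*Step 4: the instance.* Draw $N$ uniformly from $[2Q]$, and draw a uniform list $z$ of length $N$. Set

$$\nu_{z_1}=v_{z_1}(z)-\epsilon,\qquad\nu_i=v_i(z)+\epsilon\quad(i\ne z_1).$$

Every output other than $z_1$ has regret at least $2\epsilon+D$ and fails.

Given $z$, the array is generated as follows. With probability $w_k$, *scenario $k$* occurs:

1. Draw $m$ uniformly from $\{m_k,\dots,2m_k-1\}$.
2. Form $x$ by prepending to $z$ a uniform list of $m$ candidates outside $z$.
3. Show $v(x)$ at epochs $t\le t_k$, and $v(z)$ at later epochs up to $B$.

The scenarios are mutually exclusive. If none occurs, show $v(z)$ through epoch $B$.

Only prepended candidates can be wrong, and only through epoch $t_k$. At least $n/2$ candidates lie outside $z$. In scenario $k$, each of them is prepended with probability at most $2m_k/(n/2)=16\cdot2^k/n$. By (A.3), the probability that a given entry at epoch $t$ is wrong is at most

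$$\sum_{k\in J:\ t_k\ge t}\frac{a_k}{48}\cdot\frac{16\cdot2^k}n=\frac13\sum_{k\in J:\ t_k\ge t}p(t_k)\le p(t).$$

So the instance is calibrated for every $z$.

*Step 5: failure in each scenario.* Condition on scenario $k$. Since $m<Q$, the event $G=\{Q<N+m\le2Q\}$ has probability $1/2$ for every $m$. Conditional on $G$, the list $x$ has the reference distribution and is independent of $m$. The best candidate is $x_{m+1}$, and $m+1$ is uniform on $I_k$.

Fix $x$ and the seed. For every $m$, the run agrees with the reference run through epoch $t_k$. So the set $S=S_{t_k+1}$ is the same as in the reference run and does not depend on $m$.

An elimination method reads only rows of $S$ afterwards. Those rows depend on $m$ only through $S\cap\{x_1,\dots,x_m\}$. As $m$ varies, this set takes at most $1+\#\{r\in I_k:\tau_r>t_k\}$ values, and hence so does the output. Each output is correct for at most one $m$.

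By (A.2), the success probability given $G$ is at most $(1+m_k/4)/m_k\le1/2$. The method thus fails with probability at least $1/4$ in each scenario, and

$$\phi\ge\frac14\min\Big\{1,\frac A{48}\Big\}\ge\frac{\min\{1,\Sigma_1\}}{768}.$$

With (A.1), we get $\Gamma(9B)\le\min\{1,\Sigma_1\}+\Sigma_2\le1024\,\phi$.

**Comparison with $F$.** Let $B\ge n$ and $s=\lceil2B/(n-1)\rceil$, so that $ns\le5B$. Theorem 2(b) with $\eta=1/2$ gives $\min\{1,\Lambda(s)\}\le64F(B)$. By (3.4), $\Gamma((K+1)ns)\le4\Lambda(s)$. The upper bound now gives

$$F_{\rm el}(10(K+1)B)\le\min\{1,8\Lambda(s)\}\le512F(B).\qquad∎$$

### A.4 Proof of Theorem 4

(a) The method does not depend on $\epsilon$, so Theorem 2(a) applies to every $\epsilon>0$ with $p(t)=\exp(-\epsilon^2/(2f(t)^2))$. Write $\rho=\rho(s)$ and take $\epsilon=x\rho$. Then $p(js)\le(ej)^{-x^2/2}$. For $x\ge2$,

$$\Pr(\text{regret}>2x\rho)\le2e^{-x^2/2}\sum_{j\ge1}j^{-2}=\frac{\pi^2}3e^{-x^2/2}.$$

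Integrating, the expected regret is at most

$$2\rho\Big(2+\frac{\pi^2}3\int_2^\infty e^{-x^2/2}\,dx\Big)<5\rho.$$

(b) Let $\ell_{i,t}=\nu_i+W_i(f(t)^2)$, where the $W_i$ are independent standard Brownian motions. Choose $j$ attaining $\rho(s)$, and put

$$t=js,\qquad g=\max\{2,j\},\qquad\Delta=f(t)\sqrt{(\ln g)/2}.$$

Let $P_0$ be the law when all losses are zero. Let $P_i$ be the law when $\nu_i=-\Delta$ and the other losses are zero.

Let $A_i$ be the event that the method requests epoch $t+1$ of candidate $i$ or returns $i$. At most $1+\lfloor n/(4j)\rfloor\le n/g$ of these events occur in any run. So $P_0(A_i)\le1/g$ for some $i$.

The event $A_i$ is determined by the seed, the other rows, and the first $t$ entries of row $i$. Those entries are equivalent to $\ell_{i,t}$ together with their successive differences. The differences are independent of $\ell_{i,t}$, and their law does not involve $\nu_i$. The likelihood ratio of these data therefore has second moment $\exp(\Delta^2/f(t)^2)=\sqrt g$ under $P_0$.

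By Cauchy–Schwarz, $P_i(A_i)\le g^{-1/4}\le2^{-1/4}$. Since $\ln g\ge0.4(1+\ln j)$, the expected regret under $P_i$ is at least

$$(1-2^{-1/4})\Delta\ge(1-2^{-1/4})\sqrt{0.2}\,\rho(s)>\rho(s)/15.\qquad∎$$

### A.5 Calculations for Table 1

**All methods.** Put $Z=\sum_{j\le n}j^{-a}$. For $s\ge q$ we have $\Lambda(s)=(q/s)^aZ$, and for $s\le q$ we have $\Lambda(s)\ge1$. Theorem 2(a) with $\eta=1$ and $s=\lceil q(2Z/\delta)^{1/a}\rceil$ shows that budget $O(nq(Z/\delta)^{1/a})$ suffices.

Conversely, suppose budget $B$ achieves failure probability $\delta$, and put $s=\lceil2B/(n-1)\rceil$. Theorem 2(b) with $\eta=1/2$ gives $\Lambda(s)\le64\delta<1$. Hence $s\ge2$ and $s\ge q(Z/(64\delta))^{1/a}$. Since $s\ge 2$ implies $B\ge(n-1)s/4$, the same order is necessary.

Finally, $Z$ has order $1$, $\log n$ and $n^{1-a}$ for $a>1$, $a=1$ and $a<1$, respectively.

**Elimination methods.** A schedule with objective below one has every $t_k>q$. With $y_k=2^kt_k$, its objective equals $nq^a\sum_k2^{k(a-1)}y_k^{-a}$. By Hölder's inequality, the minimum of this expression over positive reals with $\sum_ky_k\le B$ is

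$$\frac{nq^aV^{a+1}}{B^a},\qquad\text{where } V=\sum_{k=0}^K2^{k(a-1)/(a+1)}.$$

Rounding the real minimizers $t_k$ upward adds less than $2n$ to $\sum_k2^kt_k$. Since $1024\delta<1$, Theorem 3 shows that the smallest budget has order $q(nV^{a+1}/\delta)^{1/a}$. The factor $V^{a+1}$ has order $n^{a-1}$, $(\log n)^2$ and $1$ in the three cases. ∎
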